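\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Intrinsic versus Extrinsic Mat\'ern Regression on Manifolds\\ with Sharp Bounds on Data Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mat\'ern Gaussian process on a compact manifold can be built from the Laplace--Beltrami operator or restricted from an ambient Euclidean space. Rosa, Borovitskiy, Terenin and Rousseau showed that both choices have the same contraction rate, and left open whether a finer analysis separates them. This paper answers the question for smooth isometric embeddings. Let $d$ be the dimension, $\nu$ the smoothness, and $\tau$ the scale on which the embedding bends or approaches itself. For every target, the two risks agree up to a factor $1+o(1)$ and an additive term of order $(n\tau^{2\nu+d})^{-2}$, with an arbitrarily small loss in the exponent of $\tau$. Every manifold has embeddings that attain this term. If the prior amplitude is optimally tuned, a first-order gap persists only for targets of Sobolev smoothness at least $2\nu+d$, and its worst-case cost is a factor $\tau^{-d}$ in sample size. We also compute the exact second-order gap in Bayes risk from the second fundamental form, and prove that the two priors are equivalent when $d\le3$.
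\end{abstract}

\section{Introduction}
Gaussian processes are widely used for regression with uncertainty estimates, and their inputs often lie on a manifold. Two Mat\'ern priors are then available. The \emph{intrinsic} prior is a function of the Laplace--Beltrami operator~\cite{lindgren,boro}, and evaluating it requires a mesh or a spectral computation. The \emph{extrinsic} prior is the usual Mat\'ern process of the ambient space, and needs only coordinates. We study how much accuracy the extra effort buys.

Let $\M$ be a closed $d$-dimensional Riemannian manifold, isometrically embedded in $\R^D$. Write $R_0(f)$ and $R_1(f)$ for the mean squared errors of the intrinsic and extrinsic posterior means, computed from $n$ noisy values of a target $f$. The problem is to determine how
\[
R_1(f)/R_0(f)
\]
depends on the sample size, the target and the embedding.

Rosa, Borovitskiy, Terenin and Rousseau~\cite{rosa} asked whether the intrinsic model can be proved to perform better. They found equal contraction rates, although their experiments favored the intrinsic model. They concluded that a finer analysis is needed, especially at finite sample sizes. The later work known to us also compares rates: Durastanti~\cite{dura} obtains equal exponents on the sphere and examines the remaining difference numerically. The rates agree because both kernels generate the same Sobolev space~\cite{fw}; see~\cite{hrw} for approximation beyond this space. A norm equivalence with unspecified constants can neither separate the two risks nor show that their ratio tends to one.

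Our starting point is an idea of Zhou and Shi~\cite{zs}. To construct convolutional networks on manifolds, they cut the restricted Mat\'ern kernel at a small radius and treat its singular and analytic parts separately. We make such a cut in the Gaussian mixture representation of the kernel, so that both parts remain positive semidefinite. The singular part is local, and it agrees with its intrinsic counterpart up to a curvature correction. The analytic part carries all correlations between different folds of the manifold, but it hardly affects frequencies beyond the inverse cutting radius.

The first result is a finite-sample comparison. Suppose that the embedding is regular at scale $\tau$, which plays the role of the reach. Theorem~\ref{thm:upper} gives, for every $f\in L^2(\M)$,
\begin{equation}\label{eq:intro}
|R_1(f)-R_0(f)|\le \eta R_0(f)+C\|f\|^2\big(n\tau^{(2\nu+d)(1+\epsilon)}\big)^{-2},
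\end{equation}
once the expression in parentheses exceeds a constant. Here $\eta,\epsilon>0$ are arbitrary and $C$ does not depend on $D$. Theorem~\ref{thm:lower} shows that the last term is attained on every manifold, up to the $\epsilon$. Consequently the two models have the same leading constant for each fixed embedding. Yet the intrinsic model can be polynomially better until $n\approx\tau^{-(2\nu+d)^2/(\nu+d)}$, and this exponent is exact.

We then ask what remains of the gap as $n\to\infty$. Theorem~\ref{thm:tuned} finds the limit of the risk ratio when each model uses its best amplitude. Theorem~\ref{thm:second} shows that the relative gap in Bayes risk is an explicit curvature integral times $n^{-4/(2\nu+d)}$.

A related line of work treats misspecified covariances in spatial statistics. It gives conditions for asymptotically optimal linear prediction~\cite{stein,kb}, and it shows that Mat\'ern measures with different length scales can be equivalent when $d\le3$, in Euclidean space~\cite{zhang} and within the intrinsic family~\cite{ltb}. Local properties of intrinsic fields are also studied in~\cite{radial}. Among our tools, the small-bandwidth expansion of restricted Gaussian kernels is familiar from graph Laplacians~\cite{cl,hein}. The reduction from random design to a population bias and variance is standard in kernel regression~\cite{cdv,lgsl}, and we prove the uniform version that we need.

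Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the finite-sample results and Section~\ref{sec:asym} the asymptotic ones. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Assumptions on Manifolds and Embeddings}
The manifold $\M$ is smooth, compact, connected and without boundary, and its volume is normalized to one. Its metric is fixed, while the embedding may vary. We fix positive constants $m_1,m_2,\dots$.

\begin{definition}
Let $0<\tau\le1$. A smooth isometric embedding $\iota:\M\to\R^D$ is \emph{$\tau$-regular} if
\begin{equation}\label{eq:reg}
|\iota x-\iota y|\ge m_1^{-1}\min\{\dist(x,y),\tau\}\quad(x,y\in\M),\qquad
|\nabla^i\iota|\le m_i\tau^{1-i}\quad(i\ge2).
\end{equation}
\end{definition}
Every smooth isometric embedding is $1$-regular for suitable $m_i$.

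\subsection{Mat\'ern Kernels on Manifolds}
Let $\Delta\ge0$ be the Laplace--Beltrami operator, $\|\cdot\|$ the norm of $L^2(\M)$, and $\HH^s$ the Sobolev space of order $s$. Fix $\nu,\kappa,\ell>0$ and put $a=\nu+d/2$. Let $G_t$ be the positive semidefinite operator with kernel $(4\pi t)^{-d/2}e^{-|\iota x-\iota y|^2/4t}$. The intrinsic and extrinsic covariance operators are
\begin{equation}\label{eq:mix}
K_0=(\kappa^2+\Delta)^{-a}=\int_0^\infty\frac{t^{a-1}}{\Gamma(a)}e^{-\kappa^2t}e^{-t\Delta}\,dt,
\qquad
K_1=\int_0^\infty\frac{t^{a-1}}{\Gamma(a)}e^{-\ell^2t}G_t\,dt .
\end{equation}
We denote their kernels by $k_0,k_1$ and their inverses by $A_0,A_1$. The kernel $k_1$ is the Euclidean Mat\'ern function of $|\iota x-\iota y|$, with smoothness $\nu$ and length scale $1/\ell$. It is normalized so that its spectral density on a $d$-plane is $(\ell^2+|\xi|^2)^{-a}$. Its diagonal value does not depend on $\iota$. We do not assume $\kappa=\ell$.

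\subsection{The Regression Estimators}
We observe $Y_i=f(X_i)+\varepsilon_i$ for $i\le n$. The $X_i$ are independent with law $\mu$, whose density $p$ is bounded above and away from zero. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the design, with $\sigma>0$. Under the centered prior with covariance $\alpha K_j$, the posterior mean is
\[
\hat f_j=\arg\min_g\ \frac1n\sum_{i=1}^n(Y_i-g(X_i))^2+\lambda\|A_j^{1/2}g\|^2,
\qquad \lambda=\frac{\sigma^2}{\alpha n}=:h^{2a}.
\]
Thus $h$ is the effective bandwidth, and tuning the amplitude $\alpha$ means tuning $h$. The risk is $R_j(f)=\E\|\hat f_j-f\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We write $\widetilde R_j(f)$ for the risk of a draw from the posterior.

Constants may depend on $\M,\nu,\kappa,\ell,\sigma,p,(m_i)$ and on the parameters fixed in each statement. They do not depend on $\tau$, $n$ or $h$, nor, in Section~\ref{sec:main}, on $f$.

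\section{Main Finite-Sample Results}\label{sec:main}
\begin{theorem}\label{thm:upper}
Fix $\eta,\epsilon\in(0,1)$ and $\beta\in(0,1/d)$. There are $C$ and $n_0$, independent of $D$, with the following property. If $\iota$ is $\tau$-regular, $n\ge n_0$ and $n^{-\beta}\le h\le\tau^{1+\epsilon}/C$, then every $f\in L^2(\M)$ satisfies $R_0(f)\ge(Cnh^d)^{-1}$ and
\[
|R_1(f)-R_0(f)|\le\eta R_0(f)+C\Big(\frac{h}{\tau^{1+\epsilon}}\Big)^{4a}\|f\|^2 .
\]
The same holds with $\widetilde R_j$ in place of $R_j$.
\end{theorem}

\begin{remark}
For a fixed amplitude, $h^{2a}\asymp1/n$. We obtain~\eqref{eq:intro} and $R_0(f)\gtrsim n^{-\nu/a}$. For a fixed embedding, therefore, $R_1(f)/R_0(f)\to1$ uniformly on bounded subsets of $L^2(\M)$. No smoothness of the target is needed.
\end{remark}

The additive term cannot be removed, even for very smooth targets.

\begin{theorem}\label{thm:lower}
For every $\M$ and $\epsilon\in(0,1)$ there are $D$, $k_*$, $(m_i)$ and $c>0$ with the following property. For every sufficiently small $\tau$ there are a $\tau$-regular embedding into $\R^D$ and a target $f$ with $\|f\|_\mu=1$, in the span of the first $k_*$ eigenfunctions of $\Delta$, such that
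\[
R_1(f)\ge c\min\Big\{1,\Big(\frac{h}{\tau^{1-\epsilon}}\Big)^{4a}\Big\}
\qquad\text{for all }n\ge1,\ h>0,\ \ell>0 .
\]
The same target has $R_0(f)\lesssim h^{4a}+(nh^d)^{-1}$ for fixed $\beta<1/d$, large $n$ and $n^{-\beta}\le h\le1$.
\end{theorem}

\begin{remark}
Fix the amplitude, let $n\to\infty$, and put
\[
\gamma=\frac{(2\nu+d)^2}{\nu+d}.
\]
The terms $(n\tau^{2a})^{-2}$ and $n^{-\nu/a}$ are equal at $n=\tau^{-\gamma}$. If $n\ge\tau^{-\gamma'}$ with $\gamma'>\gamma$, then $R_1/R_0\to1$ uniformly over $\tau$-regular embeddings and $\|f\|_\mu\le1$. If $n\le\tau^{-\gamma'}$ with $\gamma'<\gamma$, then the examples of Theorem~\ref{thm:lower} make $R_1/R_0$ grow as a power of $n$. If also $\gamma'<2\nu+d$, their extrinsic risk stays bounded away from zero, while their intrinsic risk is $O(n^{-2\nu/(2\nu+d)})$.
\end{remark}

\section{Exact Asymptotic Efficiency}\label{sec:asym}
In this section the embedding is fixed and $p\equiv1$. We first let each model use the amplitude that is best for the target, and set $R_j^*(f)=\inf_{\lambda>0}R_j(f)$.

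\begin{theorem}\label{thm:tuned}
Let $0\ne f\in\HH^s$ for some $s>0$, and let $n\to\infty$.
\begin{enumerate}[(i)]
\item If $f\notin\HH^{2\nu+d}$, then $R_1^*(f)/R_0^*(f)\to1$.
\item If $f\in\HH^{2\nu+d}$, then for a constant $c_*=c_*(\nu,d,\sigma)>0$ and $j=0,1$,
\[
R_j^*(f)\sim c_*\big(\|A_jf\|^{d/2a}/n\big)^{4a/(4a+d)} .
\]
\item The ratio $e(f)=(\|A_1f\|/\|A_0f\|)^{d/2a}$ is at most $C_\epsilon\tau^{-d(1+\epsilon)}$ for all $\tau$-regular embeddings and all nonzero $f\in\HH^{2\nu+d}$. It is at least $c_\epsilon\tau^{-d(1-\epsilon)}$ for the examples of Theorem~\ref{thm:lower}.
\end{enumerate}
\end{theorem}

By (ii), the extrinsic model asymptotically needs $e(f)$ times as many observations to reach the same risk.

We now return to $\alpha=1$ and compute the next order. Let $\II$ be the second fundamental form and $H=\tr\II$. For a unit tangent vector $\theta$ at $x$, define
\begin{equation}\label{eq:rho}
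\frac{\rho(x,\theta)}a=\kappa^2-\ell^2+\frac{|\II|^2}2-\frac{|H|^2}4-(a+1)|\II(\theta,\cdot)|^2+\frac{(a+1)(a+2)}3|\II(\theta,\theta)|^2,
\end{equation}
with Hilbert--Schmidt norms on tensors. Let $\langle\rho^2\rangle$ be the mean of $\rho^2$ over the unit tangent bundle. Let $\bar R_j$ be the average of $R_j(F)$ over $F\sim N(0,K_0)$.

\begin{theorem}\label{thm:second}
\begin{enumerate}[(i)]
\item Let $\lambda=\sigma^2/n$, and assume $d\ge2$ or $\nu>1$. With $\mathrm B$ the beta function,
\[
\lim_{n\to\infty}\Big(\frac n{\sigma^2}\Big)^{\frac4{2\nu+d}}\Big(\frac{\bar R_1}{\bar R_0}-1\Big)
=\frac{\mathrm B\big(1+\frac{d-4}{2a},\,2-\frac{d-4}{2a}\big)}{\mathrm B\big(\frac d{2a},\,1-\frac d{2a}\big)}\,\langle\rho^2\rangle .
\]
\item The priors $N(0,K_0)$ and $N(0,K_1)$ are equivalent if $d\le3$. They are mutually singular if $d\ge4$ and $\rho\not\equiv0$.
\item If $D=d+1$ and $\iota(\M)$ is not a round sphere, then $\rho\not\equiv0$ for all $\kappa$ and $\ell$.
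\end{enumerate}
\end{theorem}

\begin{remark}
The sign in (i) is forced, because $\hat f_0$ is the Bayes estimator. The theorem identifies the size of the gap. Changing the length scale only adds a constant to $\rho$, so it cannot reduce $\langle\rho^2\rangle$ below the variance of $\rho$.
\end{remark}

\begin{remark}
Equivalent Gaussian measures have finite Kullback--Leibler divergence. Suppose that $d\le3$ and that the target is drawn from the intrinsic prior. By the chain rule and data processing, the expected extra log-loss of sequential prediction with the extrinsic model, summed over all observations, is then bounded independently of $n$.
\end{remark}

\section{Examples}\label{sec:ex}
Consider the Mat\'ern-$3/2$ kernel on a surface. With a fixed amplitude, the extrinsic risk can remain of order one until $n\approx\tau^{-5}$, and in the worst case it catches up at $n\approx\tau^{-50/7}$. The relative gap in Bayes risk is eventually $O(n^{-4/5})$.

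Formula~\eqref{eq:rho} can be checked against explicit spectra. Take $\nu=1/2$, let $\kappa,\ell\to0$, and discard the constant mode. On the unit circle, $K_1$ has kernel $-|x-y|/2$ and eigenvalues $(k^2-1/4)^{-1}$. Their ratio to the intrinsic eigenvalues $k^{-2}$ is $1+\frac14k^{-2}+\cdots$. On the unit two-sphere, the kernel is $-|x-y|/2\pi$ and the eigenvalues are $8/((2k-1)(2k+1)(2k+3))$. Their ratio to $(k(k+1))^{-3/2}$ is $1+\frac58k^{-2}+\cdots$. Formula~\eqref{eq:rho} gives $\rho=1/4$ and $\rho=5/8$, in agreement with Lemma~\ref{lem:symbol}.

\section{Conclusion}\label{sec:concl}
Intrinsic Mat\'ern regression can be provably better than extrinsic regression. Tight folding of the manifold can create a polynomial gap at finite sample sizes, which ends at an exact threshold exponent. Optimal tuning preserves a first-order gap only for very smooth targets. Curvature contributes an explicit second-order term.

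The exponents of $\tau$ are sharp up to an arbitrary $\epsilon$, and the ambient dimension in the lower bound depends on $\epsilon$. The exact constants assume uniform design. Manifolds with boundary and hyperparameters selected from the data are not covered.

\section*{Appendix}
\appendix
\section{Notations and Quoted Results}
We write $X\preceq Y$ for the order of quadratic forms. Let $\Lambda=(\kappa^2+\Delta)^{1/2}$, with eigenvalues $\omega_k$ and orthonormal eigenfunctions $\phi_k$. Put
\[
E_t=e^{-\ell^2t}G_t-e^{-\kappa^2t}e^{-t\Delta},\qquad\text{so that}\qquad K_1-K_0=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}E_t\,dt .
\]
The operator $L_j=p^{-1}A_j$ is self-adjoint on $L^2(\mu)$. Define
\begin{gather*}
T_j=(I+\lambda L_j)^{-1},\qquad b_j=\|f-T_jf\|_\mu,\qquad V_j=\frac{\sigma^2}n\tr T_j^2,\\
\|g\|_{(j)}^2=\|g\|_\mu^2+\lambda\|A_j^{1/2}g\|^2 .
\end{gather*}
We use the following known results.

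\begin{enumerate}[(F1)]
\item \emph{Heinz inequality}~\cite{kato}. Let $Y\succeq0$ be self-adjoint and $X$ symmetric, with $\|Xg\|\le\|Yg\|$ on the domain of $Y$. Then $|\langle Xg,g\rangle|\le\langle Yg,g\rangle$ there.

\item \emph{Heat kernel}~\cite[Chapter 2]{bgv}. Up to an error that is $O(t^q)$ in $C^q$, for any prescribed $q$, the kernel of $e^{-t\Delta}$ for $t\le1$ is a finite sum $(4\pi t)^{-d/2}e^{-\dist(x,y)^2/4t}\sum_it^iu_i(x,y)$. The $u_i$ are smooth and supported near the diagonal. Moreover $u_0(x,\exp_xv)=1+\frac1{12}\mathrm{Ric}(v,v)+O(|v|^3)$ and $u_1(x,x)=\frac16\mathrm{Scal}$.

\item \emph{Chords}~\cite{sww}. We have $|\iota(\exp_xv)-\iota x|^2=|v|^2-\frac1{12}|\II(v,v)|^2+O(|v|^5)$. The Gauss equation gives $\mathrm{Ric}(v,v)=\langle H,\II(v,v)\rangle-|\II(v,\cdot)|^2$ and $\mathrm{Scal}=|H|^2-|\II|^2$.

\item \emph{Pseudodifferential operators and Weyl laws}~\cite{shubin,zelditch}. Real powers of $\Lambda$ are classical pseudodifferential operators, as are inverses of classical elliptic operators that are bijective on $C^\infty(\M)$. We have $\sum_{\omega_k\le\omega}\phi_k(x)^2\le C\omega^d$. If $Q$ is classical of order zero with principal symbol $q$, then
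\[
\sum_{\omega_k\le\omega}\|Q\phi_k\|^2=\big(c_d\langle|q|^2\rangle+o(1)\big)\frac{\omega^d}d,\qquad c_d=(2\pi)^{-d}|\mathbb S^{d-1}| .
\]

\item \emph{Operator Bernstein inequality}~\cite{tropp,minsker}. Let $e_i$ be i.i.d.\ in a separable Hilbert space, with $\|e_i\|^2\le N$, $N\ge1$, and $\|\E\,e_1\otimes e_1\|\le1$. For $0<\eta\le1$, the probability that $\|\frac1n\sum_ie_i\otimes e_i-\E\,e_1\otimes e_1\|>\eta$ is at most $CNe^{-c\eta^2n/N}$, with absolute constants.
\end{enumerate}

\section{Supplement for the Finite-Sample Analysis}
\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}
The lemmas used here are proved in the next two subsections.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may take $\eta\le1/4$ and prove the claim with a fixed multiple of $\eta$. Put $\zeta=(h/\tau^{1+\epsilon})^{2a}$. Since $p$ is bounded above and below, Lemma~\ref{lem:precision} gives
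\begin{equation}\label{eq:L}
\lambda\|(L_1-L_0)g\|_\mu\le\eta\|\lambda L_0g\|_\mu+C_1\zeta\|g\|_\mu\qquad(g\in\HH^{2a}).
\end{equation}
The upper bound on $h$ ensures $C_1\zeta\le\eta$. The right side is then at most $2\eta\|(I+\lambda L_0)g\|_\mu$. By (F1) and density,
\begin{equation}\label{eq:forms}
(1-2\eta)\|g\|_{(0)}^2\le\|g\|_{(1)}^2\le(1+2\eta)\|g\|_{(0)}^2 .
\end{equation}
By the min--max principle, corresponding eigenvalues of $T_1$ and $T_0$ have ratio $1+O(\eta)$. Hence $V_1/V_0$ and $\tr T_1/\tr T_0$ are $1+O(\eta)$.

For the bias, use the identities
\[
T_1f-T_0f=-\lambda T_1(L_1-L_0)T_0f,\qquad \lambda L_0T_0f=f-T_0f .
\]
Both $T_j$ are contractions on $L^2(\mu)$, so \eqref{eq:L} yields $|b_1-b_0|\le\eta b_0+C_1\zeta\|f\|_\mu$. Therefore
\[
|b_1^2-b_0^2|\le5\eta b_0^2+C\zeta^2\|f\|^2 .
\]
By~\eqref{eq:forms}, Lemma~\ref{lem:design} applies to both estimators, and all the claims follow.
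\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound on $R_0$ follows from Lemma~\ref{lem:design}, since $b_0\le\lambda\|L_0f\|_\mu\lesssim\lambda$ on a fixed span of eigenfunctions. For $R_1$, put $r=\tau^{1-\epsilon}$. By Lemma~\ref{lem:lower}, it suffices to arrange that
\begin{equation}\label{eq:energy}
\langle pf,K_1pf\rangle\le Cr^{2\nu+d}\qquad\text{for all }\ell>0 .
\end{equation}
We wind $\M$ around a small torus, using a map modeled on random Fourier features~\cite{rr}.

\emph{(a) The embedding.} By Nash's theorem, regard $\M$ as a fixed Riemannian submanifold of $\R^{D_0}$. Fix an integer $J>D_0/\epsilon$. Let $\mathbb T=(\R/2\pi\mathbb Z)^{JD_0}$ and $D=2JD_0$, and let $\Theta:\mathbb T\to\R^D$ apply $(\cos,\sin)$ to each coordinate. Choose independently $\vartheta$ uniform on $\mathbb T$, Haar orthogonal matrices $O_1,\dots,O_J$, and numbers $s_1,\dots,s_J$ with a common density in $C_c^\infty((1,2))$. Set
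\[
\Phi(x)=\vartheta+r^{-1}(s_iO_ix)_{i\le J},\qquad \iota=\frac r{|s|}\,\Theta\circ\Phi,\qquad |s|^2=\sum_is_i^2 .
\]
The differential of $\iota$ preserves lengths, and $|\nabla^i\iota|\le m_ir^{1-i}\le m_i\tau^{1-i}$ for suitable constants $m_i$.

For the first condition in~\eqref{eq:reg}, let $z=(x-y)/r$. Then
\[
|\iota x-\iota y|\gtrsim r\,\delta(z),\qquad \delta(z)=\max_i\dist(s_iO_iz,2\pi\mathbb Z^{D_0}).
\]
If $|z|\le1$, then $\delta(z)\ge|z|$, so $|\iota x-\iota y|\gtrsim|x-y|\gtrsim\dist(x,y)$. If $|z|\ge1$, each $O_iz$ has a coordinate of modulus at least $D_0^{-1/2}$. Conditioning on the $O_i$ gives $\mathbb P(\delta(z)\le3\tau^\epsilon)\le(C\tau^\epsilon)^J$. The annulus $1\le|z|\le\operatorname{diam}(\M)/r$ has a $\tau^\epsilon$-net of $O(\tau^{-D_0})$ points, and $\delta$ is $2$-Lipschitz. Thus $\delta\ge\tau^\epsilon$ on the whole annulus with probability tending to one. On this event $\iota$ is a $\tau$-regular embedding.

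\emph{(b) Cancellation.} Let $w$ be a fixed bounded real function on $\M$, and let $\psi$ be smooth on $\mathbb T$ with mean zero. We claim that
\begin{equation}\label{eq:cancel}
\E\Big|\int_\M w\,(\psi\circ\Phi)\Big|^2\le Cr^d\|w\|_\infty^2\|\psi\|_\infty^2 .
\end{equation}
The first column of $s_1O_1$ has a smooth, compactly supported, radial density. Its characteristic function $\chi$ is therefore radial and rapidly decreasing. Expand $\psi$ in its Fourier series, indexed by $u=(u_1,\dots,u_J)\in(\mathbb Z^{D_0})^J$. Averaging over $\vartheta$ removes the cross terms, so the left side of~\eqref{eq:cancel} equals
\[
\sum_{u\ne0}|\hat\psi_u|^2\iint w(x)w(y)\prod_{i\le J}\chi\Big(\frac{|u_i|(x-y)}r\Big)\,dx\,dy .
\]
Some $|u_i|$ is at least one, so the product has modulus at most $C(1+|x-y|/r)^{-d-1}$. The integral of this bound over $\M\times\M$ is $O(r^d)$. Parseval's identity proves~\eqref{eq:cancel}.

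\emph{(c) The target.} For $\xi\in\R^D$, let $\psi_\xi$ be the function
\[
e^{\mathrm i\xi\cdot\Theta}-\mathbf 1_{\{|\xi|\le1\}}\sum_{k\le\lfloor\nu\rfloor}\frac{(\mathrm i\xi\cdot\Theta)^k}{k!}
\]
minus its mean over $\mathbb T$. Then $\|\psi_\xi\|_\infty\lesssim\min\{1,|\xi|^{\lfloor\nu\rfloor+1}\}$. Let $k_*$ exceed the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$ on $\R^D$, and put
\[
S=\sum_{k\le k_*}\int_{\R^D}|\xi|^{-2\nu-D}\Big|\int_\M p\,\phi_k\,(\psi_\xi\circ\Phi)\Big|^2d\xi .
\]
Since $0<\nu<\lfloor\nu\rfloor+1$, \eqref{eq:cancel} gives $\E S\lesssim r^d$. By Markov's inequality, we can fix a realization that is $\tau$-regular and has $S\lesssim r^d$. By counting dimensions, there is $f\in\operatorname{span}(\phi_1,\dots,\phi_{k_*})$ with $\|f\|_\mu=1$ such that $pf$ is orthogonal to every polynomial in $\iota$ of degree at most $\lfloor\nu\rfloor$.

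Take the Fourier transform of each Gaussian in~\eqref{eq:mix}. This shows that the spectral density of $k_1$ in $\R^D$ is $c(\ell^2+|\xi|^2)^{-\nu-D/2}$, with $c$ independent of $\ell$. We drop $\ell$, rescale $\xi$, and use the orthogonality of $pf$ to obtain
\[
\langle pf,K_1pf\rangle\le c\Big(\frac r{|s|}\Big)^{2\nu}\int_{\R^D}|\xi|^{-2\nu-D}\Big|\int_\M pf\,(\psi_\xi\circ\Phi)\Big|^2d\xi\lesssim r^{2\nu}S .
\]
This proves~\eqref{eq:energy}.
\end{proof}

\subsection{Splitting the Restricted Kernel}
\begin{lemma}\label{lem:precision}
For every $\tau$-regular embedding, $A_1$ has domain $\HH^{2a}$. For $\eta,\epsilon\in(0,1)$ there is $C$, independent of $D$, such that
\[
\|(A_1-A_0)g\|\le\eta\|A_0g\|+C\tau^{-2a(1+\epsilon)}\|g\|\qquad(g\in\HH^{2a}).
\]
\end{lemma}

The proof uses separate estimates for the singular and analytic parts.

\begin{lemma}\label{lem:split}
Let $r=\tau^{1+\epsilon}$. For each integer $q\ge0$ there is $C$, independent of $D$, such that
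\[
\|(I+t\Delta)^qE_t\|\le\frac{Ct}{r^2}\quad(0<t\le r^2),\qquad
\Big\|(I+r^2\Delta)^q\int_{r^2}^\infty t^{a-1}E_t\,dt\Big\|\le C .
\]
\end{lemma}

\begin{proof}
Let $t\le r^2$, and fix $c_0\le1$ below the injectivity radius. First suppose $\dist(x,y)\le c_0\tau$. By~\eqref{eq:reg}, the function
\[
\varphi(w)=|w|^2-\tau^{-2}|\iota(\exp_y\tau w)-\iota y|^2,\qquad|w|\le c_0,
\]
has uniformly bounded derivatives of each order. By (F3) it vanishes to fourth order at zero. Write $x=\exp_y(\sqrt t\,v)$ and $s=\sqrt t/\tau\le1$. Then
\[
\frac{|\iota x-\iota y|^2}t=|v|^2-z(v)\ge\frac{|v|^2}{m_1^2},\qquad z(v)=s^{-2}\varphi(sv)\ge0 .
\]
The function $z$ and each of its derivatives are $O(s^2(1+|v|)^4)$. Hence the difference
\[
e^{-(|v|^2-z)/4}-e^{-|v|^2/4}=\frac z4\int_0^1e^{-(|v|^2-uz)/4}\,du
\]
and each of its $v$-derivatives are $O(s^2e^{-c|v|^2})$. By (F2), the heat kernel multiplied by $(4\pi t)^{d/2}$ differs from $e^{-|v|^2/4}$ by $O(te^{-c|v|^2}+t^{1+d/2})$, again with derivatives. The factors $e^{-\kappa^2t}$ and $e^{-\ell^2t}$ are $1+O(t)$. In the variable $v$, the coefficients of $t\Delta_x$ and their derivatives are bounded. Therefore
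\begin{equation}\label{eq:pointwise}
|(I+t\Delta_x)^qE_t(x,y)|\le C\frac t{\tau^2}\Big(t^{-d/2}e^{-c\dist(x,y)^2/t}+1\Big).
\end{equation}

If $\dist(x,y)\ge c_0\tau$, then $|\iota x-\iota y|\gtrsim\tau$. The chain rule, \eqref{eq:reg} and (F2) bound the left side of~\eqref{eq:pointwise} by $C(t^{-d/2}e^{-c\tau^2/t}+t)$. This is $O(t)$, because $\tau^2/t\ge t^{-\epsilon/(1+\epsilon)}$. Thus \eqref{eq:pointwise} holds everywhere, and Schur's test gives the first estimate.

For $t\ge r^2$, the chain rule gives $|\nabla_x^ie^{-|\iota x-\iota y|^2/4t}|\le C_ir^{-i}$. Hence $\|(I+r^2\Delta)^qG_t\|\le Ct^{-d/2}$. Also $\|(I+r^2\Delta)^qe^{-t\Delta}\|\le C$. Integration proves the second estimate, since $a>d/2$. No constant depends on $D$, because the derivatives of a Gaussian, viewed as multilinear forms, have bounds independent of the dimension.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:precision}]
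Keep $r=\tau^{1+\epsilon}$, and take $q\ge a+2$ so large that $(2q-2)\epsilon/(1+\epsilon)\ge2a$.

\emph{(a) Coercivity.} Let $t_0=c_1r^2$ with $c_1\le1$. By Lemma~\ref{lem:split}, applied to the adjoint, and by (F1),
\[
\pm E_t\preceq\frac{Ct}{r^2}(I+t\Delta)^{-q}\preceq\frac{Ct^{1-a}}{r^2}(t_0^{-1}+\Delta)^{-a}\qquad(t\le t_0).
\]
Scalar integration gives $\int_0^{t_0}t^{a-1}e^{-t(\kappa^2+\Delta)}dt\succeq c(t_0^{-1}+\Delta)^{-a}$, with $c$ independent of $c_1$. Discarding the positive semidefinite part $t>t_0$ of $K_1$, we get $\Gamma(a)K_1\succeq(c-Cc_1)(t_0^{-1}+\Delta)^{-a}$. A small choice of $c_1$ yields
\begin{equation}\label{eq:coercive}
K_1\succeq cS^{-1},\qquad S=(r^{-2}+\Delta)^a .
\end{equation}

\emph{(b) High frequencies.} Let $\delta\le r^{1+\epsilon}$, and let $\Pi$ project onto the eigenvalues of $\Delta$ above $\delta^{-2}$. By the spectral theorem,
\begin{align*}
\|\Pi A_0(I+t\Delta)^{-q}\|&\le Ct^{-a}(1+t/\delta^2)^{-2},\\
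\|\Pi A_0(I+r^2\Delta)^{-q}\|&\le C\delta^{-2a}(\delta/r)^{2q}\le C(\delta/r)^2 .
\end{align*}
The last step uses $\delta/r\le\delta^{\epsilon/(1+\epsilon)}$. Lemma~\ref{lem:split} now gives
\begin{equation}\label{eq:high}
\|\Pi A_0(K_1-K_0)\|\le\frac C{r^2}\int_0^{r^2}\frac{dt}{(1+t/\delta^2)^2}+C\frac{\delta^2}{r^2}\le C\frac{\delta^2}{r^2}.
\end{equation}
Letting $\delta\to0$ shows that $A_0K_1-I$ is compact. By~\eqref{eq:coercive}, $A_0K_1$ is injective, and so it is invertible. Hence $K_1$ has range $\HH^{2a}$.

\emph{(c) Low frequencies and conclusion.} Let $u=A_1g$ and $w=A_0g-u=A_0(K_1-K_0)u$. By~\eqref{eq:high},
\[
\|\Pi w\|\le C(\delta/r)^2(\|A_0g\|+\|w\|).
\]
By~\eqref{eq:coercive}, $c\|S^{-1/2}u\|^2\le\langle u,g\rangle\le\|S^{-1/2}u\|\,\|S^{1/2}g\|$. The operators $A_0$ and $S$ commute and $A_0\preceq CS$, so $\|S^{-1/2}w\|\le C\|S^{1/2}g\|$. It follows that
\[
\|(I-\Pi)w\|\le C\delta^{-a}\|S^{1/2}g\|\le C\delta^{-a}\|g\|^{1/2}\big(\|A_0g\|+r^{-2a}\|g\|\big)^{1/2}.
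\]
Take $\delta=c(\eta)r^{1+\epsilon}$ with $c(\eta)$ small. Add the two bounds, absorb the term in $\|w\|$, and apply Young's inequality. This gives $\|w\|\le\eta\|A_0g\|+C\tau^{-2a(1+\epsilon)^2}\|g\|$. Renaming $\epsilon$ finishes the proof.
\end{proof}

\subsection{Estimates for Random Design}
\begin{lemma}\label{lem:design}
Fix $\beta<1/d$. Suppose that $n^{-\beta}\le h\le1$ and $\frac12\|\cdot\|_{(0)}^2\le\|\cdot\|_{(j)}^2\le2\|\cdot\|_{(0)}^2$. Let $e_x$ represent evaluation at $x$ for the norm $\|\cdot\|_{(j)}$, and put $Z=\frac1n\sum_i\varepsilon_ie_{X_i}$. Then $V_j\asymp(nh^d)^{-1}$ and, as $n\to\infty$,
\begin{gather*}
\E\|\hat f_j-T_jf-Z\|_{(j)}^2=o(1)(b_j^2+V_j),\qquad R_j(f)=(1+o(1))(b_j^2+V_j),\\
\widetilde R_j(f)-R_j(f)=(1+o(1))\frac{\sigma^2}n\tr T_j .
\end{gather*}
These statements are uniform in $f$, $h$ and the embedding.
\end{lemma}

\begin{proof}
Since $2a>d$, (F4) gives $\sum_k\phi_k(x)^2/(1+\lambda\omega_k^{2a})\lesssim h^{-d}$. Hence $\|e_x\|_{(j)}^2\le N:=Ch^{-d}$. The min--max principle and (F4) give $\tr T_j\asymp\tr T_j^2\asymp h^{-d}$. Since $k_j$ is bounded, $L_j\succeq cI$, and so $b_j\gtrsim\lambda\|f\|_\mu$.

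Work in the Hilbert space with norm $\|\cdot\|_{(j)}$. There $\E\,e_X\otimes e_X=T_j$ and $\E f(X)e_X=T_jf$. Let $\Xi=\frac1n\sum_ie_{X_i}\otimes e_{X_i}-T_j$. The normal equation is $(I+\Xi)\hat f_j=\frac1n\sum_iY_ie_{X_i}$. Therefore $w=\hat f_j-T_jf-Z$ satisfies
\[
(I+\Xi)w=Z'-\Xi Z,
\]
where $Z'$ is the centered average of the vectors $(f-T_jf)(X_i)e_{X_i}$. We have $\E\|Z'\|_{(j)}^2\le Nb_j^2/n$. Conditionally on the design, $\E\|Z\|_{(j)}^2\le\sigma^2N/n\lesssim V_j$. Let $\eta_n=(N/n)^{1/4}$, which tends to zero, and let $\Omega=\{\|\Xi\|\le\eta_n\}$. Then $\E\|w\|_{(j)}^2\mathbf 1_\Omega=o(1)(b_j^2+V_j)$.

By (F5), $\pi_n=\mathbb P(\|\Xi\|>\eta_n/2)$ decays faster than any power of $n$. Replacing one design point changes $\Xi$ by at most $2N/n\le\eta_n/2$, so $\mathbb P(\Omega^c\mid X_i)\le\pi_n$. Comparing the objective with its value at zero gives $\|\hat f_j\|_{(j)}^2\lesssim\lambda^{-1}\frac1n\sum_iY_i^2$. Also $\|T_jf\|_{(j)}\le\|f\|_\mu$. Consequently
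\begin{equation}\label{eq:bad}
\E\big(\|\hat f_j\|_{(j)}^2+\|T_jf\|_{(j)}^2+\|Z\|_{(j)}^2\big)\mathbf 1_{\Omega^c}\lesssim\lambda^{-1}\pi_n(\|f\|_\mu^2+\sigma^2)=o(1)(b_j^2+V_j).
\end{equation}
This proves the bound on $w$. The formula for $R_j$ follows because $\E\|T_jf+Z-f\|_\mu^2=b_j^2+V_j$.

Finally, the posterior variance at $x$ is $\frac{\sigma^2}n\langle e_x,(I+\Xi)^{-1}e_x\rangle_{(j)}$. On $\Omega$ its $\mu$-integral is $(1+O(\eta_n))\frac{\sigma^2}n\tr T_j$. On $\Omega^c$ it is at most the prior variance, which is polynomially bounded in $n$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\|f\|_\mu=1$ and $\mathcal E=\langle pf,K_jpf\rangle$. For all $n$ and $\lambda$,
\[
R_j(f)\ge\min\{1/4,\ \lambda^2/(16\mathcal E^2)\}.
\]
\end{lemma}

\begin{proof}
Let $g$ be the estimator computed from noiseless data, and put $R=\E\|g-f\|_\mu^2$. By linearity, $R_j(f)\ge R$. Write $\|\cdot\|_n$ for the empirical norm. Compare the objective at $g$ with its value at a copy of $g$ computed from an independent design. The expected penalties are equal, so $\E\|f-g\|_n^2\le R$.

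The normal equation gives $\lambda\|A_j^{1/2}g\|^2=\langle f-g,g\rangle_n$, and hence also $\|g\|_n\le\|f\|_n$. Thus $\lambda\E\|A_j^{1/2}g\|^2\le\sqrt R$. Since $\langle g,pf\rangle^2\le\mathcal E\|A_j^{1/2}g\|^2$, we obtain
\[
1-\sqrt R\le\E\langle g,f\rangle_\mu\le\big(\mathcal E\sqrt R/\lambda\big)^{1/2}.
\]
If $R\le1/4$, this gives $\sqrt R\ge\lambda/(4\mathcal E)$.
\end{proof}

\section{Supplement for the Asymptotic Analysis}
\subsection{Proofs of Theorems~\ref{thm:tuned} and~\ref{thm:second}}
\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
We may assume $s\le2a$, so that $b_0\lesssim h^s$. Choose $\beta$ with $1/(2s+d)<\beta<1/d$. Taking $h=n^{-1/(2s+d)}$ in Lemma~\ref{lem:design} and Theorem~\ref{thm:upper} gives $R_j^*(f)\lesssim n^{-2s/(2s+d)}$.

We first restrict the range of $h$. With $\mathbf K$ the Gram matrix and $\mathbf k(x)=(k_j(x,X_i))_i$,
\[
R_j(f)\ge R_j(0)=\sigma^2\,\E\int_\M|(\mathbf K+n\lambda I)^{-1}\mathbf k(x)|^2dx .
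\]
As observed in~\cite{lzl}, the right side is nonincreasing in $\lambda$. For $h\le n^{-\beta}$, Lemma~\ref{lem:design} therefore gives $R_j(f)\gtrsim n^{\beta d-1}$, which is much larger than $R_j^*(f)$. Lemma~\ref{lem:lower} gives $R_j(f)\gtrsim\min\{1,\lambda^2\}$. Hence both infima may be taken over $n^{-\beta}\le h\le1/\log n$.

On this range, \eqref{eq:forms} holds for each $\eta$ once $n$ is large. By Lemma~\ref{lem:design} and (F4), uniformly in $h$,
\[
R_j(f)\sim b_j^2+\frac{c_2}{nh^d},\qquad c_2=\sigma^2c_d\int_0^\infty\frac{\omega^{d-1}\,d\omega}{(1+\omega^{2a})^2}.
\]
By monotone convergence in the spectral expansion, $b_j/\lambda\to\|A_jf\|$ as $\lambda\to0$. The limit is infinite exactly when $f\notin\HH^{2a}$. In that case $h^{4a}=o(R_0(f))$ uniformly on the range, and Theorem~\ref{thm:upper} gives (i). Otherwise we minimize $\|A_jf\|^2h^{4a}+c_2/(nh^d)$. The minimizer has order $n^{-1/(4a+d)}$ and lies in the range, which gives (ii).

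The upper bound in (iii) follows from Lemma~\ref{lem:precision} and $\|f\|\lesssim\|A_0f\|$. In the examples, $\|f\|=1$ and $\|A_0f\|\lesssim1$, while
\[
\|A_1f\|\ge\langle f,A_1f\rangle\ge\langle f,K_1f\rangle^{-1}\gtrsim\tau^{-2a(1-\epsilon)}
\]
by~\eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
By Lemma~\ref{lem:symbol} below, $K_1$ is elliptic with principal symbol $|\xi|^{-2a}$. It is self-adjoint and injective, so $A_1$ is classical by (F4). Thus
\[
P=A_1-A_0=-A_1(K_1-K_0)A_0
\]
is classical of order $2a-2$, with principal symbol $-\rho|\xi|^{2a-2}$.

\emph{(a) Reduction of (i) to a trace.} The hypothesis implies $a>1$ and $\nu+d>2$. Write $T=T_0=(I+\lambda A_0)^{-1}$. Averaging Lemma~\ref{lem:design} over $F$ and using (F4), we find
\begin{equation}\label{eq:bayes}
\bar R_0\sim\tr\big((I-T)^2K_0+\lambda T^2\big)=\lambda\tr T\sim c_dh^{2\nu}\int_0^\infty\frac{\omega^{d-1}\,d\omega}{1+\omega^{2a}}.
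\end{equation}
Since $\hat f_0$ is the conditional mean of $F$, we have $\bar R_1-\bar R_0=\E\|\hat f_1-\hat f_0\|^2$.

Use the Hilbert space and the notation of Lemma~\ref{lem:design} with $j=0$. The difference of the two penalties is represented there by $U=\lambda TP$. The operator $\Lambda^{1-a}P\Lambda^{1-a}$ is bounded on $L^2$, so
\[
\|U\|\lesssim\sup_{\omega>0}\frac{\lambda\omega^{2a-2}}{1+\lambda\omega^{2a}}\le h^2 .
\]
The normal equations give $\hat f_1-\hat f_0=-(I+\Xi+U)^{-1}U\hat f_0$ on $\Omega$. By Lemma~\ref{lem:design}, $\hat f_0=G+w$, where $G=TF+Z$ and $\E\|w\|_{(0)}^2=o(h^{2\nu})$. By the first bound in~\eqref{eq:bad}, the event $\Omega^c$ contributes less than any power of $h$. Therefore
\begin{equation}\label{eq:linear}
\E\|\hat f_1-\hat f_0+UG\|^2=o(1)\,\E\|UG\|_{(0)}^2+o(h^{2\nu+4}).
\end{equation}
The covariance of $G$ in $L^2$ is $T^2K_0+\lambda T^2=TK_0$. Hence $\E\|UG\|_{(0)}^2=I_1$ and $\E\|UG\|^2=I_2$, where
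\[
I_m=\|\lambda T^{m/2}PT^{1/2}K_0^{1/2}\|_{\mathrm{HS}}^2 .
\]

\emph{(b) Evaluation of the trace.} Let $s=\max\{0,d/2-1\}$ and $Q=\Lambda^{-s}P\Lambda^{s+2-2a}$. This operator has order zero and principal symbol $-\rho$. Then $I_m=h^{2a+4}\|\varphi_m(h\Lambda)Q\psi(h\Lambda)\|_{\mathrm{HS}}^2$, with
\[
\varphi_m(\omega)=\frac{\omega^s}{(1+\omega^{2a})^{m/2}},\qquad \psi(\omega)=\frac{\omega^{a-2-s}}{(1+\omega^{2a})^{1/2}}.
\]
By the choice of $s$, the function $\omega^d\psi(\omega)^2$ decays as a power at both zero and infinity. Summing (F4) over dyadic intervals gives $\|\psi(h\Lambda)\|_{\mathrm{HS}}^2\lesssim h^{-d}$.

The commutator $[\Lambda,Q]$ is bounded, so $\|[(I+h\Lambda)^{-1},Q]\|=O(h)$. Since $0\le s<a$, the function $\varphi_m$ is a uniform limit of polynomials in $(1+\omega)^{-1}$. Hence $\|[\varphi_m(h\Lambda),Q]\|\to0$, and we may move $\varphi_m(h\Lambda)$ past $Q$. By (F4), with the same dyadic bound on the tails,
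\[
\frac{I_m}{h^{2\nu+4}}=h^d\sum_k(\varphi_m\psi)(h\omega_k)^2\|Q\phi_k\|^2+o(1)
\longrightarrow c_d\langle\rho^2\rangle\int_0^\infty\frac{\omega^{2a+d-5}\,d\omega}{(1+\omega^{2a})^{m+1}}.
\]
By~\eqref{eq:linear}, $\bar R_1-\bar R_0=I_2+o(h^{2\nu+4})$. Divide by~\eqref{eq:bayes} and use
\[
\int_0^\infty\frac{\omega^{z-1}\,d\omega}{(1+\omega^{2a})^k}=\frac1{2a}\mathrm B\Big(\frac z{2a},k-\frac z{2a}\Big).
\]
This proves (i).

\emph{(c) Proof of (ii).} By~\eqref{eq:forms}, both priors have Cameron--Martin space $\HH^a$. The Feldman--H\'ajek theorem~\cite{dpz} then says that they are equivalent if $\Lambda^a(K_1-K_0)\Lambda^a$ is Hilbert--Schmidt, and singular otherwise. This operator equals $Q'\Lambda^{-2}$, where $Q'$ has order zero and principal symbol $\rho$. Its squared Hilbert--Schmidt norm is $\sum_k\omega_k^{-4}\|Q'\phi_k\|^2$. By (F4), the sum converges for $d\le3$, and it diverges for $d\ge4$ if $\langle\rho^2\rangle>0$.

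\emph{(d) Proof of (iii).} Suppose $\rho\equiv0$. If $d\ge2$, take orthonormal principal directions $v_1,v_2$ with principal curvatures $s_1,s_2$, and put $\theta=\sqrt z\,v_1+\sqrt{1-z}\,v_2$. Then $\rho$ is a quadratic polynomial in $z$, with leading coefficient $a(a+1)(a+2)(s_1-s_2)^2/3$. So every point is umbilic, and the closed connected hypersurface is a round sphere. If $d=1$, then $\rho/a=\kappa^2-\ell^2+(4a^2-1)|\II|^2/12$. Since $a>1/2$, the plane curve has constant curvature and is a circle.
\end{proof}

\subsection{The Curvature Term of the Restricted Kernel}
\begin{lemma}\label{lem:symbol}
For a fixed embedding, $K_1-K_0$ is a classical pseudodifferential operator of order $-2a-2$, with principal symbol $\rho(x,\xi/|\xi|)\,|\xi|^{-2a-2}$.
\end{lemma}

\begin{proof}
The range $t\ge1$ and the region away from the diagonal contribute smooth kernels. In a chart with volume density $J$, let $\chi$ be a cutoff of small support that equals one near zero, and put
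\[
W_t(x,v)=t^{d/2-1}\chi(\sqrt t\,v)\,E_t(x,x+\sqrt t\,v)\,J(x+\sqrt t\,v).
\]
Near the diagonal, both $\dist(x,y)^2$ and $|\iota x-\iota y|^2$ are positive definite quadratic forms in $x-y$ with smooth coefficients. By Taylor's formula and (F2), $W_t$ has an asymptotic expansion in powers of $\sqrt t$, in the space of functions smooth in $x$ and Schwartz in $v$. The two squared distances differ by $O(|x-y|^4)$, and $u_0=1+O(|x-y|^2)$. So there are no negative powers, and $W_t\sim\sum_{i\ge0}t^{i/2}W^{(i)}$.

Up to a smoothing term, the symbol of $K_1-K_0$ is
\[
\frac1{\Gamma(a)}\int_0^1t^a\,\widehat W_t(x,\sqrt t\,\xi)\,dt,\qquad \widehat W(x,\zeta)=\int e^{\mathrm i\zeta\cdot v}W(x,v)\,dv .
\]
For the term $t^{i/2}W^{(i)}$, extending the integral to $(0,\infty)$ changes it by a rapidly decreasing function on $|\xi|\ge1$. The extended integral is homogeneous of degree $-2a-2-i$. A remainder $O(t^{i/2})$ gives a symbol of that order. Hence the operator is classical.

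To find the principal symbol at $x$, use normal coordinates centered at $x$. By (F2) and (F3), $W^{(0)}(x,v)=(4\pi)^{-d/2}e^{-|v|^2/4}q(v)$, where
\[
q(v)=\kappa^2-\ell^2+\frac{|\II(v,v)|^2}{48}-\frac{\mathrm{Ric}(v,v)}{12}-\frac{\mathrm{Scal}}6 .
\]
For a unit vector $\theta$, completing the square gives
\[
\widehat W^{(0)}(x,\sqrt t\,\theta)=e^{-t}\,\E\,q(V+2\mathrm i\sqrt t\,\theta),\qquad V\sim N(0,2I),
\]
with $q$ extended as a polynomial. The quartic term contributes
\[
\frac{|H|^2+2|\II|^2}{12}-\frac t3\Big(2|\II(\theta,\cdot)|^2+\langle H,\II(\theta,\theta)\rangle\Big)+\frac{t^2}3|\II(\theta,\theta)|^2
\]
to the expectation. The Ricci and scalar terms contribute $\frac t3\mathrm{Ric}(\theta,\theta)-\frac13\mathrm{Scal}$. By the Gauss equation,
\[
\widehat W^{(0)}(x,\sqrt t\,\theta)=e^{-t}\Big(\kappa^2-\ell^2+\frac{|\II|^2}2-\frac{|H|^2}4-t|\II(\theta,\cdot)|^2+\frac{t^2}3|\II(\theta,\theta)|^2\Big).
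\]
Integrating against $t^a\,dt/\Gamma(a)$ gives~\eqref{eq:rho}.
\end{proof}

\end{document}
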